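# Guaranteeing Coverage of Eligibility Sets: An Elementary Proof via Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eligibility sets calibrate a simulation model by keeping every parameter whose simulated output is statistically close to the real data. The main guarantee of Bai et al. (2021) is that their Kolmogorov–Smirnov eligibility set asymptotically covers the true parameter, for a fixed or growing number $K$ of output features. Its proof rests on Kolmogorov's limit theorem and on the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We give a short proof that assumes neither. The key step is a finite supermartingale on the ranks of the pooled sample, verified by the arithmetic–geometric mean inequality. The proof also lowers the required ratio of simulation size to data size from $\omega(\log^2K)$ to $\omega(\log K)$.

## 1. Introduction

A simulation model is useful only if its parameters reflect the system it represents. When only outputs are observed, several parameter values may explain the data equally well, and it is natural to report all of them. Bai et al. (2021) call the resulting collection an *eligibility set*. Their recommended construction compares real and simulated outputs on each of $K$ features by the Kolmogorov–Smirnov (KS) statistic, with a Bonferroni correction.

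The central justification of this method is that the set retains the true parameter with the nominal probability. This is stated for one feature in their Theorem 1, for fixed $K$ in Theorem 7, and for growing $K$ in Theorem 8. We regard these statements together as their main theorem. The last case is the delicate one. It needs a tail bound whose exponent and leading constant are both asymptotically exact, whatever the data size.

Our goal is to prove all three cases by elementary means. We work with the order in which the real and simulated observations interleave. Two short lemmas then give a tail bound for the very statistic that the method computes. Coverage for growing $K$ follows in one display, and coverage for fixed $K$ follows from the same bound and the ordinary central limit theorem (CLT).

### 1.1. Comparisons with Existing Proofs

First, the proof of Bai et al. (2021) has three ingredients:

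1. Kolmogorov's limit theorem for the one-sample KS statistic.
2. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the constant 2 of Massart (1990).
3. A split of the threshold between the two samples, tuned to $n$, $N$ and $K$.

The first two are quoted and contain the difficulty. In particular, a DKW constant $C>2$ would give error level $C\alpha/2$ in place of $\alpha$. Our proof quotes neither result and needs no split. It uses optional stopping for a finite supermartingale, the law of large numbers, the multivariate CLT, and the formula from which the threshold is computed.

Second, Massart's long proof has itself been shortened. The closest work to ours is Reeve (2024), who uses the continuous-time reverse martingale $(1+\lambda/F(t))^{NF_N(t)}$. Our supermartingale is his process transplanted to ranks. Reeve finds $\lambda$ as part of a saddle point, constructed by an implicit function theorem and a fixed point argument, and then applies a Pinsker-type inequality. We replace these steps with an explicit $\lambda$, one convexity check, and the standard calculation of Hoeffding (1963). Le Boudec (2026) announces a further simplification of the one-sample proof. We could not consult its full text, so we cannot compare it with our Lemma 1 and claim no priority over it. With any proof of the one-sample inequality, the existing route still requires ingredients 1 and 3.

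Third, two-sample tail bounds have been studied directly. Wei and Dudley (2012) and Greene and Wellner (2016) prove such bounds for equal sample sizes, whereas calibration here involves very unequal sizes. Gazin et al. (2024) treat unequal sizes with a sharper exponent than ours and an additional prefactor. Their bound should offer another route to the $\log K$ condition, but it starts from Massart's inequality. The reduction to ranks is classical (see Greene and Wellner 2016, Section 2). So are reverse martingales for sampling without replacement (Serfling 1974) and the grid approximation that we use for fixed $K$ (Donsker 1952).

Our scope is limited to the KS-based guarantees. We do not reprove Theorem 4 of Bai et al., which restates a result of Wei and Dudley, or their results on sample means. Nor does our bound settle the sharper two-sample conjectures of Wei and Dudley or of Greene and Wellner.

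## 2. Calibration Setting and Guarantees

### 2.1. Constructing the Eligibility Set

Let $X_1,\dots,X_N\in\mathbb R^K$ be i.i.d. real feature vectors with law $P^{\theta_0}$. For a candidate $\theta$, the simulator independently produces i.i.d. vectors $Y_1^\theta,\dots,Y_n^\theta$ with law $P^\theta$. The $K$ features may have atoms and may depend on one another arbitrarily.

For feature $k$, write $F_k^{\theta_0},F_k^\theta$ for the distribution functions and $F_{N,k}^{\theta_0},F_{n,k}^\theta$ for their empirical versions. Given $\alpha\in(0,1)$, define

$$
D_k(\theta)=\sup_{x\in\mathbb R}\big|F_{n,k}^\theta(x)-F_{N,k}^{\theta_0}(x)\big|,
\qquad
\mathcal E=\Big\{\theta:\max_{1\le k\le K}D_k(\theta)\le \frac{q}{\sqrt N}\Big\}.
$$

Here $q=q_{1-\alpha/K}$ solves $T(q)=\alpha/K$, where for a standard Brownian bridge $BB$ and $z>0$ (Doob 1949),

$$
T(z)=\mathbb P\Big(\sup_{0\le t\le1}|BB(t)|>z\Big)=2\sum_{v\ge1}(-1)^{v-1}e^{-2v^2z^2}.
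$$

We need only that $T$ is positive and continuous, and that $T(z)\sim2e^{-2z^2}$ as $z\to\infty$.

### 2.2. Controlling Type I and Type II Errors

The main theorem concerns Type I error, the exclusion of the true parameter.

**Theorem 1.** *Fix $\alpha\in(0,1)$. Consider a sequence of calibration problems in which either*

*(a) $K\to\infty$ and $n/N=\omega(\log K)$, with no further condition on $N$; or*

*(b) $K$ is fixed, $N\to\infty$ and $n=\omega(N)$.*

*Then $\liminf\mathbb P(\theta_0\in\mathcal E)\ge1-\alpha$.*

Part (b) gives Theorems 1 and 7 of Bai et al. (2021). Part (a) contains their Theorem 8, which assumes $n/N=\omega(\log^2K)$. Remark 2 shows that the order $\log K$ cannot be lowered.

For completeness we also treat Type II error, the acceptance of a wrong parameter. This needs no uniform deviation bound at all.

**Theorem 2.** *Let $\eta,\varepsilon_1,\varepsilon_2>0$ satisfy $\eta+\varepsilon_1+\varepsilon_2<\max_k\sup_x|F_k^\theta(x)-F_k^{\theta_0}(x)|$. Then*

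$$
\mathbb P\Big(\max_kD_k(\theta)\le\eta\Big)\le e^{-2n\varepsilon_1^2}+e^{-2N\varepsilon_2^2}.
$$

Taking $\eta$ to be the relevant threshold gives their Theorems 2, 5 and 9 with the bounds halved. A union bound over the candidates gives their Theorems 3 and 6. Both of our theorems are proved in Section EC.1.

## 3. Rank-Based Tail Bound

We begin with a scalar inequality, which supplies the sharp constant.

**Lemma 1.** *For every $\varepsilon>0$ there is $\lambda>0$ such that*

$$
(1+\lambda/t)^{t+\varepsilon}\ge(1+\lambda)\,e^{2\varepsilon^2}\qquad\text{for all }t>0.
$$

*Proof of Lemma 1.* Substitute $s=\log(1+\lambda/t)>0$, so that $t=\lambda/(e^s-1)$. The logarithm of the left side becomes $\lambda g(s)+\varepsilon s$, where $g(s)=s/(e^s-1)$. We have

$$
g'(s)=\frac{(1-s)e^s-1}{(e^s-1)^2}<0,\qquad
g''(s)=\frac{e^s\big((s-2)e^s+s+2\big)}{(e^s-1)^3}>0,
$$

because $1-s<e^{-s}$ and $(s-2)e^s+s+2=\sum_{j\ge3}(j-2)s^j/j!$.

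Choose $\lambda=-\varepsilon/g'(4\varepsilon)$. The convex function $\lambda g(s)+\varepsilon s$ is then minimized at $s=4\varepsilon$, with value $4\varepsilon p+4\varepsilon^2$, where $p=\lambda/(e^{4\varepsilon}-1)$.

On the other hand, $h(s)=\log(1+p(e^s-1))$ satisfies $h(0)=0$, $h'(0)=p$ and $h''=h'(1-h')\le1/4$ on $[0,\infty)$. Hence $\log(1+\lambda)=h(4\varepsilon)\le4\varepsilon p+2\varepsilon^2$, and the claim follows. ∎

The next lemma turns this into a bound for the two-sample KS statistic.

**Lemma 2.** *Let $F_N$ and $G_n$ be the empirical distribution functions of two independent i.i.d. samples, of sizes $N,n\ge1$, from the same law on $\mathbb R$. Put $\rho=\big(n/(n+N)\big)^2$. Then for all $z>0$,*

$$
\mathbb P\Big(\sqrt N\sup_x|F_N(x)-G_n(x)|>z\Big)\le2e^{-2\rho z^2}.
$$

*Proof of Lemma 2.* Sort all $M=N+n$ observations, breaking ties uniformly at random. By exchangeability, the positions of the first sample form a uniformly random $N$-subset of $\{1,\dots,M\}$. Let $S_j$ count its elements in $\{1,\dots,j\}$. If exactly $j$ observations are at most $x$, then

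$$
F_N(x)-G_n(x)=\frac{S_j}N-\frac{j-S_j}n=\frac Mn\Big(\frac{S_j}N-\frac jM\Big).
$$

Reversing the order of the positions exchanges positive and negative deviations. With $\varepsilon=zn/(M\sqrt N)$, it therefore suffices to show that the event

$$
A=\{S_j/N>j/M+\varepsilon\text{ for some }1\le j\le M\}
$$

has probability at most $e^{-2N\varepsilon^2}=e^{-2\rho z^2}$.

Take $\lambda$ from Lemma 1, and consider

$$
Z_j=(1+\lambda M/j)^{S_j},\qquad j=M,M-1,\dots,1.
$$

For $j\ge2$, condition on $S_M,\dots,S_j$, and write $i=S_j$ and $b=\lambda M/(j-1)$. Then $S_{j-1}$ equals $i-1$ with probability $i/j$ and equals $i$ otherwise. Thus

$$
\mathbb E[Z_{j-1}\mid S_M,\dots,S_j]
=(1+b)^{i-1}\Big(1+b-\frac{ib}j\Big)
\le\Big(1+b-\frac bj\Big)^i=Z_j .
$$

For $i\ge1$ this is the arithmetic–geometric mean inequality for $i$ positive factors, and for $i=0$ both sides equal 1. So $Z$ is a nonnegative supermartingale as $j$ decreases, started at $Z_M=(1+\lambda)^N$.

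Stop it at the first index that witnesses $A$, or at $j=1$ if there is none. On $A$, Lemma 1 with $t=j/M$ shows that the stopped value is at least $(1+\lambda)^Ne^{2N\varepsilon^2}$. Its expectation is at most $(1+\lambda)^N$, so $\mathbb P(A)\le e^{-2N\varepsilon^2}$. ∎

Lemma 2 also has a direct practical use. By a union bound, replacing $q/\sqrt N$ with the threshold $(1+N/n)\sqrt{\log(2K/\alpha)/(2N)}$ gives coverage at least $1-\alpha$ for all finite $n$, $N$ and $K$.

# Supplementary Materials

## EC.1. Proofs of Theorems

*Proof of Theorem 1(a).* By Lemma 2 and a union bound,

$$
\mathbb P(\theta_0\notin\mathcal E)\le2Ke^{-2\rho q^2}=\big(2Ke^{-2q^2}\big)^{\rho}\,(2K)^{1-\rho}.
$$

Since $T(q)=\alpha/K\to0$, we have $q\to\infty$ and hence $2Ke^{-2q^2}\to\alpha$. Also $0\le1-\rho\le2N/n=o(1/\log K)$. The right side therefore tends to $\alpha$. ∎

*Proof of Theorem 1(b).* By a union bound at $z=q$, it suffices to show that for each feature $k$ and each $z>0$,

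$$
\limsup\mathbb P\big(\sqrt N D_k(\theta_0)>z\big)\le T(z). \tag{1}
$$

Generate both samples of this feature by applying its quantile function to independent uniform variables. Then $D_k(\theta_0)$ is at most the KS statistic of the uniform samples, so we may assume the data are uniform on $(0,1)$. Let $W=\sqrt N(F_N-G_n)$, with $F_N,G_n$ as in Lemma 2.

Fix $\delta\in(0,z)$ and cut $(0,1]$ into $r$ equal cells. Suppose a cell $(a,b]$ contains $N'$ real and $n'$ simulated points. Both counts are positive with probability tending to 1. In that case, let $u$ and $v$ be the empirical distribution functions of these two subsamples. For $t\in(a,b]$ we have $F_N(t)=F_N(a)+u(t)N'/N$ and $G_n(t)=G_n(a)+v(t)n'/n$, so

$$
W(t)=(1-v(t))\,W(a)+v(t)\,W(b)+\frac{N'}{\sqrt N}\big(u(t)-v(t)\big). \tag{2}
$$

Given which points fall in the cell, they are i.i.d. uniform on it. By Lemma 2, the conditional probability that the last term of (2) exceeds $\delta$ in absolute value somewhere in the cell is at most

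$$
2\exp\Big(-2\delta^2\,\frac N{N'}\Big(\frac{n'}{n'+N'}\Big)^2\Big).
$$

By the law of large numbers and $N/n\to0$, this bounded quantity converges to $2e^{-2r\delta^2}$ in probability, and hence in mean.

The first two terms of (2) form a convex combination of grid values of $W$. The vector $(W(\ell/r))_{0\le\ell\le r}$ converges in law to $(BB(\ell/r))_{0\le\ell\le r}$. Indeed, the multivariate CLT applies to $\sqrt N(F_N(t)-t)$ at these points with covariance $\min(s,t)-st$, while $\sqrt N(G_n(t)-t)$ is centered with variance at most $N/n\to0$. Consequently

$$
\limsup\mathbb P\Big(\sup_t|W(t)|>z\Big)\le T(z-\delta)+2re^{-2r\delta^2}.
$$

Letting $r\to\infty$ and then $\delta\to0$ gives (1). ∎

*Proof of Theorem 2.* Choose $k$ and $x$ at which the two distribution functions differ by more than $\eta+\varepsilon_1+\varepsilon_2$. Suppose $F_k^\theta(x)$ is the larger, the other case being symmetric. Then $D_k(\theta)\le\eta$ forces

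$$
F_{n,k}^\theta(x)<F_k^\theta(x)-\varepsilon_1
\quad\text{or}\quad
F_{N,k}^{\theta_0}(x)>F_k^{\theta_0}(x)+\varepsilon_2 .
$$

An average of $m$ i.i.d. Bernoulli variables deviates from its mean by more than $\varepsilon$, in a specified direction, with probability at most $e^{-2m\varepsilon^2}$ (Hoeffding 1963). Applying this to both events finishes the proof. ∎

## EC.2. Remarks on the Assumptions

**Remark 1 (Dependent samples).** Independence of the simulator from the real data is implicit in Bai et al. (2021). Under their condition $n/N=\omega(\log^2(2K))$, Theorem 1 holds without it.

To see this, draw a third sample $Y'$ of size $n$, independent of both others, and put $\beta=(N/n)^{1/4}$. By Lemma 2 with equal sizes, the probability that some feature has KS distance above $\beta/\sqrt N$ between $Y$ and $Y'$ is at most $2K\exp(-\tfrac12\sqrt{n/N})\to0$. By the triangle inequality, it remains to prove Theorem 1 for $X$ and $Y'$ with $q-\beta$ in place of $q$. In case (a), $q^2=O(\log K)$ gives $\beta q\to0$, so $2Ke^{-2(q-\beta)^2}\to\alpha$ and the proof is unchanged. In case (b), use (1) and the continuity of $T$.

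**Remark 2 (Sharpness).** The condition in Theorem 1(a) cannot be replaced by $n/N\ge c\log K$ for any absolute constant $c>0$.

Take independent uniform features and $n=\gamma N$, where $\gamma=\lceil c\log K\rceil$. Smirnov (1939) shows that, for a continuous law, $\sqrt{nN/(n+N)}\sup_x|F_N(x)-G_n(x)|$ converges in law to $\sup_t|BB(t)|$ as $N\to\infty$ with $n/N$ fixed. For fixed $K$, the coverage therefore tends to

$$
\Big(1-T\big(q\sqrt{\gamma/(\gamma+1)}\big)\Big)^K.
$$

As $K\to\infty$,

$$
K\,T\big(q\sqrt{\gamma/(\gamma+1)}\big)\sim2Ke^{-2q^2}e^{2q^2/(\gamma+1)}\to\alpha e^{1/c}.
$$

If $N$ grows fast enough with $K$, the coverage thus tends to $\exp(-\alpha e^{1/c})$, which is below $1-\alpha$ for all sufficiently small $\alpha$.
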